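# Hovering, Precession and Stopping in Velocity-Regulated 3-D Source Seeking With Small Bias and Fast Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the three-dimensional source seeking vehicle of Lin, Song, You and Wu settles, and whether it really stops. For smooth decreasing fields with spherical level sets, small bias velocity and sufficiently fast probing, the answer is decided by the perturbation amplitude $a\le 2.5$ through two constants, $a_1\approx1.446$ and $a_2\approx1.56$. They depend on neither the field nor the gains. For $a<a_1$ the vehicle hovers directly above or below the source. For $a_1<a<a_2$ it approaches a circle of explicit latitude and, for all but at most one filter bandwidth, precesses along it forever. For $a>a_2$ it stops in the horizontal plane of the source, up to a small periodic oscillation. These conclusions hold for almost every initial state in any given compact subset of an explicit region, which for bounded fields includes every position and attitude. For quadratic fields we also find all equilibria of the average system at arbitrary gains. The horizontal rest state is unstable whenever $a<a_2$, which corrects the existing rule for parameter selection.

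## I. Introduction

A vehicle that looks for the origin of a chemical, thermal or acoustic signal must often work without knowing its own position. Extremum seeking handles this by moving the sensor periodically and feeding back the variation of the reading. Since the probing never ends, the motion that remains near the source is an important property of such a controller.

In the plane, Zhang et al. [2] tuned the forward velocity of a unicycle, and Cochran and Krstic [3] tuned its angular velocity. Ghods and Krstic [4] tuned both and found that the vehicle either nearly stops or circles the source. A stochastic counterpart appears in [5]. Recently Yang et al. [6] obtained rest and orbit branches for a planar design with two excited inputs, and semi-global practical convergence when the nominal drift is removed. Wang [7] studied orbits produced by torque tuning.

In three dimensions, Cochran et al. [8] treated vehicles with constant forward velocity. Abdelgalil et al. [9] and Suttner and Krstić [10] later proved practical convergence for other kinds of actuation. The work closest to ours is that of Lin et al. [1], who combined the speed law of [4] with pitch and yaw perturbations in quadrature. They listed four equilibria of the average system, all in the horizontal plane of the source. From a local analysis they recommended the amplitude intervals $[1.25,1.65]$ and $[1.75,2.5]$ for stopping in that plane.

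A spherical field has no preferred plane, so any tendency to level off must come from the probing pattern. This raises two questions. At which latitude, seen from the source, does the vehicle end up? And does a rest state of the average system mean that the actual vehicle has no drift? To our knowledge neither has been studied.

We answer both for the controller of [1], with $a\le2.5$, small bias velocity and fast probing. There are three regimes, and all three occur inside $[1.25,1.65]$. Two of them correspond to equilibria missing from [1]. We identify the limiting motion of the unaveraged system for almost all initial states in compact subsets of an explicit region (Proposition 4). In the intermediate regime the average system is at rest, but the vehicle circles the vertical axis at a rate inversely proportional to the probing frequency, except possibly for one filter bandwidth (Proposition 5). For quadratic fields we classify the average equilibria at all gains (Proposition 6). It follows that Corollary 2 of [1], in the arXiv version, fails for $1.25\le a<a_2$.

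Section II recalls the model. Section III determines the limiting motion. Section IV gives a corrected rule for the parameters, and Section V evaluates an example.

## II. Problem Description and Control Scheme

### A. Problem Description

The vehicle has center $r_c$, pitch $\alpha$, yaw $\theta$ and forward velocity $v$. Its sensor $r_s$ is at distance $R>0$ ahead of the center:

$$
\dot r_c=v\,p(\alpha,\theta),\qquad r_s=r_c+R\,p(\alpha,\theta),\qquad
p(\alpha,\theta)=(\cos\alpha\cos\theta,\ \cos\alpha\sin\theta,\ \sin\alpha). \tag{1}
$$

Both angles range over the whole circle. The source is at $r^*$, and the following is assumed throughout.

**Assumption 1.** The reading is $J=F(|r_s-r^*|^2)$, where $F$ is smooth and strictly decreasing on $[0,\infty)$, and $q:=-F'(R^2)>0$.

Concavity is not required. The quadratic field $F(\sigma)=f^*-q\sigma$ and the transformed acoustic field $F(\sigma)=-\exp(-1/(4\pi\sigma))$ of [1] both qualify.

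### B. Control Scheme

The controller of [1], with filter state $\eta$, is

$$
\begin{aligned}
v&=V_c+b\xi, & \dot\alpha&=a\omega\cos\omega t+c_\alpha\xi\sin\omega t,\\
\xi&=J-\eta,\quad \dot\eta=h\xi,\qquad & \dot\theta&=-a\omega\sin\omega t+c_\theta\xi\cos\omega t .
\end{aligned} \tag{2}
$$

The bias velocity $V_c$, the gains $b,c_\alpha,c_\theta$, the bandwidth $h$ and the frequency $\omega$ are positive. We always take $0<a\le2.5$, and we write

$$
\kappa=2qRb,\qquad \gamma_\alpha=2qRc_\alpha,\qquad \gamma_\theta=2qRc_\theta .
$$

Terms $O(V_c^j)$ do not depend on $\omega$. Terms $O(\omega^{-j})$ are taken at fixed $V_c$.

## III. Stability of the Closed-Loop System

### A. The Error System and Its Average

Put $\tau=\omega t$, $\hat\alpha=\alpha-a\sin\tau$, $\hat\theta=\theta-a\cos\tau$ and $e=\eta-F(R^2)$. Spherical coordinates are singular on the vertical axis, which we need to include. We therefore let $y$ be the vector $r_c-r^*$ rotated about that axis by $-\hat\theta$. The state $z=(y,\hat\alpha,e)$ obeys the *error system*

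$$
\dot y=(V_c+b\xi)u+\Omega\,(y_2,-y_1,0),\qquad
\dot{\hat\alpha}=c_\alpha\xi\sin\tau,\qquad \dot e=h\xi, \tag{3}
$$

where

$$
u=p(\hat\alpha+a\sin\tau,\ a\cos\tau),\qquad
\xi=F(|y+Ru|^2)-F(R^2)-e,\qquad
\Omega=\dot{\hat\theta}=c_\theta\xi\cos\tau .
$$

Write (3) as $\dot z=f(z,\tau)$, and let $\langle\cdot\rangle$ denote the mean over $\tau$. The *average system* is $\dot z=\langle f(z,\cdot)\rangle$.

The vector field $f$ is equivariant under three substitutions:

- $\mathcal S_1$: $\tau\to\pi-\tau$, $y_2\to-y_2$;
- $\mathcal S_2$: $\tau\to-\tau$, $y_3\to-y_3$, $\hat\alpha\to-\hat\alpha$;
- $\mathcal S_3$: $y\to-y$, $\hat\alpha\to\hat\alpha+\pi$.

The first reverses $\Omega$ and the others preserve it. All three are symmetries of the average system. Moreover, $\mathcal S_3$ and $\mathcal S_1\mathcal S_2$ map solutions of (3) to solutions, the latter with a shift of half a period.

Let $C=\cos\hat\alpha$ and $S=\sin\hat\alpha$. With $J_n$ the Bessel functions of the first kind, set

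$$
P_n=J_n(a),\qquad Q_n=J_n(\sqrt2a)\cos\tfrac{n\pi}4,\qquad T_n=J_n(\sqrt2a)\sin\tfrac{n\pi}4 .
$$

Let $\sum_{\rm ev}$ and $\sum_{\rm od}$ run over positive even and positive odd $n$. The Jacobi–Anger expansion and the identity $\sin\tau\pm\cos\tau=\sqrt2\sin(\tau\pm\pi/4)$ give

$$
\begin{aligned}
u_1&=CQ_0+2C\textstyle\sum_{\rm ev}Q_n\cos n\tau-2S\sum_{\rm od}Q_n\sin n\tau,\\
u_2&=2C\textstyle\sum_{\rm od}T_n\cos n\tau-2S\sum_{\rm ev}T_n\sin n\tau,\\
u_3&=SP_0+2S\textstyle\sum_{\rm ev}P_n\cos n\tau+2C\sum_{\rm od}P_n\sin n\tau .
\end{aligned} \tag{4}
$$

Hence

$$
m:=\langle u\rangle=(Q_0C,0,P_0S),\quad
s:=\langle u\sin\tau\rangle=(-Q_1S,0,P_1C),\quad
\langle u\cos\tau\rangle=(0,Q_1C,0).
$$

For each letter $X\in\{A,B,L,H,K,M,g\}$ we shall define two constants $X_0,X_1$ and write

$$
X=X_0C^2+X_1S^2 .
$$

By (4), the covariance of the heading is

$$
\Sigma=\langle uu^T\rangle-mm^T=\begin{bmatrix}A&0&DSC\\0&L&0\\DSC&0&B\end{bmatrix},
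$$

where

$$
\begin{aligned}
A_0&=2\textstyle\sum_{\rm ev}Q_n^2=\tfrac14[1+2J_0(2a)+J_0(2\sqrt2a)]-Q_0^2,\\
A_1&=L_0=2\textstyle\sum_{\rm od}Q_n^2=\tfrac14[1-J_0(2\sqrt2a)],\qquad L_1=2\sum_{\rm ev}T_n^2,\\
B_0&=2\textstyle\sum_{\rm od}P_n^2=\tfrac12[1-J_0(2a)],\\
B_1&=2\textstyle\sum_{\rm ev}P_n^2=\tfrac12[1+J_0(2a)]-P_0^2,\\
D&=2\textstyle\sum_{n\ge1}(-1)^nP_nQ_n=J_0(\sqrt5a)-P_0Q_0 .
\end{aligned} \tag{5}
$$

The vector $w=(P_1C,0,Q_1S)$ is orthogonal to $s$ and satisfies

$$
\Sigma w=(CH,0,SK), \tag{6}
$$

with

$$
H_0=P_1A_0,\quad H_1=P_1A_1+Q_1D,\quad K_0=Q_1B_0+P_1D,\quad K_1=Q_1B_1 .
$$

Finally, let

$$
g_i=P_0H_i-Q_0K_i,\qquad
M_0=\sum\nolimits_{\rm od}\frac{T_n}{n}(Q_1P_n-P_1Q_n),\qquad
M_1=Q_1\sum\nolimits_{\rm ev}\frac{T_nP_n}{n}. \tag{7}
$$

All these constants depend on $a$ alone. The $g_i$ will determine the latitude, and the $M_i$ will enter the drift. Their signs are established in Appendix A.

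**Proposition 1.** *For $0<a\le2.5$, the numbers $P_1,Q_1,A_i,B_i,L_i,H_i,K_i$ are positive. There exist $a_1\in(1.44,1.45)$ and $a_2\in(1.55,1.57)$ such that*

$$
\operatorname{sgn}g_1=\operatorname{sgn}(a-a_1),\qquad \operatorname{sgn}g_0=\operatorname{sgn}(a-a_2).
$$

*If $a\le a_2$, then also $P_0,Q_0,M_0,M_1>0$ and $K_0<K_1$.*

It follows that $\Sigma$ is positive definite for every $\hat\alpha$. Indeed, if $x^T\Sigma x=0$, then $x_2=0$ and $x\cdot u$ is constant in $\tau$. Thus $x\cdot s=0$, so $x$ is a multiple of $w$. But $w^T\Sigma w=P_1C^2H+Q_1S^2K>0$.

For $a_1<a<a_2$, define $\alpha_0,\beta\in(0,\pi/2)$ by

$$
\tan\alpha_0=\sqrt{-g_0/g_1},\qquad \tan\beta=\frac{Q_1}{P_1}\tan\alpha_0 . \tag{8}
$$

### B. The Average System for Small Bias

**Proposition 2.** *Let $a\ne a_1,a_2$. There is a compact neighborhood $\mathcal N$ of the circle $\{y=0,\ e=0\}$ on whose boundary the average vector field points strictly inward for all small $V_c\ge0$. For all small $V_c>0$ the following hold.*

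1. *Up to symmetry, the equilibria in $\mathcal N$ are*
   - *level: $\hat\alpha=0$, $y_2=y_3=0$, $y_1=V_cQ_0/(\kappa A_0)+O(V_c^2)$;*
   - *vertical: $\hat\alpha=\pi/2$, $y_1=y_2=0$, $y_3=V_cP_0/(\kappa B_1)+O(V_c^2)$;*
   - *oblique, present exactly when $a_1<a<a_2$: $\hat\alpha=\alpha_0+O(V_c)$, $y_2=0$, $y=V_cP_0\,w/(\kappa K)+O(V_c^2)$.*
2. *They are hyperbolic. The stable ones are the vertical equilibria if $a<a_1$, the oblique ones if $a_1<a<a_2$, and the level ones if $a>a_2$. The others have one positive eigenvalue.*
3. *Some smooth function $\mathcal L$ strictly decreases along every nonconstant solution in $\mathcal N$.*

*Proof.* Let $\zeta=(y,e)$ and $\xi_{\rm lin}=-2qR\,u\cdot y-e$. The average system has the form

$$
\dot\zeta=\Lambda(\hat\alpha)\zeta+V_c(m,0)+O(|\zeta|^2),\qquad
\dot{\hat\alpha}=-\gamma_\alpha s\cdot y+O(|\zeta|^2),
$$

where $\Lambda\zeta=\langle\xi_{\rm lin}\,(bu,h)\rangle$. The linear part is a gradient adaptation law, so we use its usual Lyapunov function [12],

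$$
N(\zeta)=\frac{qR}{b}|y|^2+\frac{e^2}{2h}.
$$

For some $c>0$ independent of $\hat\alpha$,

$$
\nabla N\cdot\Lambda\zeta=-\langle\xi_{\rm lin}^2\rangle
=-4q^2R^2y^T\Sigma y-(2qR\,m\cdot y+e)^2\le-c|\zeta|^2. \tag{9}
$$

Thus $\Lambda$ is Hurwitz, and $\mathcal N=\{N\le n_0\}$ has the inward property when $n_0$ and then $V_c$ are small.

By the implicit function theorem, $\dot\zeta=0$ has a unique small solution $\zeta^*(\hat\alpha,V_c)$. It is smooth and of order $V_c$, with

$$
y^*=V_c\Sigma^{-1}m/\kappa+O(V_c^2).
$$

Write the value of $\dot{\hat\alpha}$ at $\zeta^*$ as $-V_c\Gamma(\hat\alpha,V_c)$. Then $\Gamma$ is smooth, and (6), (7) give

$$
\Gamma(\hat\alpha,0)=\frac{c_\alpha}{b}\,s^T\Sigma^{-1}m
=\frac{c_\alpha}{b}\,\frac{SC\,(g_0C^2+g_1S^2)}{AB-D^2S^2C^2}. \tag{10}
$$

The symmetries and the uniqueness of $\zeta^*$ show that $\Gamma$ is odd and $\pi$-periodic in $\hat\alpha$. They also give $y_2^*=0$ everywhere, $y_3^*=0$ at $\hat\alpha=0$, and $y_1^*=0$ at $\hat\alpha=\pi/2$.

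By Proposition 1, the zeros of (10) in $[0,\pi/2]$ are $0$, $\pi/2$ and, when $a_1<a<a_2$, the angle $\alpha_0$. The derivatives there have the signs of $g_0$, $-g_1$ and $g_1-g_0>0$, respectively. These zeros are simple, so they persist for small $V_c$ and no others appear. At $\alpha_0$ we have $g=0$, and (6) gives $\Sigma^{-1}m=P_0w/K$.

Since $\Gamma$ is odd, it has a periodic primitive $U$. Put $\delta=\zeta-\zeta^*$ and $\mathcal L=N(\delta)+V_c^2U$. In $\mathcal N$,

$$
\dot\zeta=[\Lambda+O(\sqrt{n_0})]\delta,\qquad
\dot{\hat\alpha}=-V_c\Gamma+O(|\delta|),\qquad
\partial_{\hat\alpha}\zeta^*=O(V_c).
$$

For small $n_0$ and $V_c$, (9) therefore yields

$$
\dot{\mathcal L}\le-\tfrac c2|\delta|^2+c'V_c^2|\delta||\Gamma|-V_c^3\Gamma^2,
$$

with $c'$ independent of $V_c$. This is negative definite in $(\delta,\Gamma)$ once $c'^2V_c<2c$. Statements 1 and 3 follow.

At $V_c=0$ and $\zeta=0$, the Jacobian has the four eigenvalues of $\Lambda$ and a simple zero. For small $V_c$, four eigenvalues at each equilibrium thus remain in the left half plane. By the Schur complement formula, the determinant is $-V_c\,\partial_{\hat\alpha}\Gamma\,\det(\partial_\zeta\dot\zeta)$. Hence the fifth eigenvalue is $-V_c\,\partial_{\hat\alpha}\Gamma\,(1+o(1))$, which proves statement 2. ∎

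### C. Convergence From Large Sets

We next find a region from which $\mathcal N$ is reached. Extend $F$ continuously to negative arguments with slope $-q$. For $e$ in the interval $I=(F(\infty)-F(R^2),\infty)$, define

$$
G(e)=F^{-1}(F(R^2)+e)-R^2 .
$$

This function is continuous and strictly decreasing, and $G(0)=0$. With $k=b/(Rh)$, let

$$
\Psi(e)=-k\int_0^e\exp(k\sigma)G(\sigma)\,d\sigma\ge0,\qquad W=\exp(ke)|y|^2+\Psi(e).
$$

Define

$$
\mathcal D=\begin{cases}\{z:\ e\in I\},&F\text{ bounded},\\ \{z:\ W<\Psi(-\infty)\},&F\text{ unbounded},\end{cases}
$$

where $\Psi(-\infty)$ may be infinite.

For a bounded field, $\mathcal D$ allows every position and attitude, with the filter initialized, for example, at the first reading. For the quadratic field, $\mathcal D=\{q|y|^2+e<Rh/b\}$. This allows any position and attitude if the filter state starts low enough.

**Proposition 3.** *For $V_c=0$, every solution of the average system starting in $\mathcal D$ satisfies $(y,e)\to0$.*

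*Proof.* We have $G(e+\xi)=|y|^2+2R\,u\cdot y$, and the term with $\Omega$ does not change $|y|$. Therefore

$$
\dot W=\frac bR\exp(ke)\,\big\langle\xi\,[G(e+\xi)-G(e)]\big\rangle\le0 .
$$

Equality forces $\xi=0$ for all $\tau$. Then $u\cdot y$ is constant, so $y=0$ and $e=0$.

If $F$ is unbounded, the sublevel sets of $W$ below $\Psi(-\infty)$ are compact. If $F$ is bounded, the equation

$$
\dot e=h\big[\langle F(|y+Ru|^2)\rangle-F(R^2)-e\big]
$$

keeps $e$ in $I$, which is bounded below. The bound on $W$ then bounds $y$. The same equation now confines $e$ to a compact subset of $I$. In both cases LaSalle's principle applies. ∎

We use the periodic averaging theorem [11, Thm. 4.1.1] in the following form. On bounded time intervals, solutions of (3) are within $O(1/\omega)$ of average solutions, uniformly while the latter stay in a compact set. Near a hyperbolic average equilibrium and for large $\omega$, there is a unique $2\pi/\omega$-periodic solution. It is within $O(1/\omega)$ of the equilibrium and is hyperbolic with the same stability type.

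**Proposition 4.** *Let Assumption 1 hold and $a\in(0,2.5]\setminus\{a_1,a_2\}$. Fix $b,c_\alpha,c_\theta,h>0$ and a compact set $\mathcal K\subset\mathcal D$. There is $\bar V>0$ such that, for each $V_c\in(0,\bar V)$ and all sufficiently large $\omega$, every solution of (3) with $z(0)\in\mathcal K$ converges exponentially to the periodic solution near one of the equilibria of Proposition 2. Outside a closed subset of $\mathcal K$ of measure zero, this equilibrium is stable, and the vehicle center eventually stays within $O(1/\omega)$ of*

1. *a point directly above or below the source, at distance $V_cP_0/(\kappa B_1)+O(V_c^2)$, if $a<a_1$;*
2. *a horizontal circle seen from the source at latitude $\pm\beta+O(V_c)$, if $a_1<a<a_2$;*
3. *the circle of radius $V_c|Q_0|/(\kappa A_0)+O(V_c^2)$ about the source in its horizontal plane, if $a>a_2$.*

*Proof.* By Proposition 3, compactness and the inward property, the average flow with $V_c=0$ takes $\mathcal K$ into the interior of $\mathcal N$ at some common time. This remains true for small $V_c$, which we now fix. For large $\omega$, the flow of (3) then takes $\mathcal K$ into $\mathcal N$ after a whole number of periods.

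Let $\Pi_\omega$ be the flow map of (3) over $\lfloor\omega/2\pi\rfloor$ periods, and let $\Pi$ be the time-one map of the average system. Averaging (3) together with its variational equation gives $\Pi_\omega\to\Pi$ in $C^1(\mathcal N)$. In particular, $\Pi_\omega(\mathcal N)\subset\mathcal N$ for large $\omega$.

We now apply the standard argument for perturbations of gradient-like systems (compare [13]). Let $E$ be the finite set of equilibria in $\mathcal N$, and let $\mathcal U$ be a union of small open balls around them. On $\mathcal N\setminus\mathcal U$ we have $\mathcal L-\mathcal L\circ\Pi\ge2\epsilon$ for some $\epsilon>0$.

Divide the range of $\mathcal L$ into intervals shorter than $\epsilon$ by finitely many levels $l_j\notin\mathcal L(E)$. The map $\Pi$ sends each compact set $\{\mathcal L\le l_j\}$ into $\{\mathcal L<l_j\}$. So does $\Pi_\omega$ for large $\omega$. Along any orbit of $\Pi_\omega$, the value of $\mathcal L$ therefore eventually stays in one of the intervals.

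Outside $\mathcal U$, however, $\Pi_\omega$ lowers $\mathcal L$ by more than $\epsilon$. The orbit must thus eventually stay in $\mathcal U$. It then stays in a single ball, since $\Pi_\omega$ moves points near $E$ only slightly.

By the stable manifold theorem [14], a hyperbolic fixed point has a neighborhood with the following property for every $C^1$-close map: each forward orbit that remains there lies on the local stable manifold of the continued fixed point. Choosing the balls inside such neighborhoods gives exponential convergence.

The local stable manifolds of the unstable periodic solutions have dimension four in the five-dimensional state space. Their preimages under iterates of the period map form a null set. This set is closed in $\mathcal K$, since the basins of the stable solutions are open. Statements 1–3 now follow from Proposition 2 and (8). ∎

### D. Stopping and Precession

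Proposition 4 does not determine the motion along the circles in cases 2 and 3. That motion is governed by the mean $\nu$ of $\Omega$ along the limiting periodic solution, since $\hat\theta(t)-\nu t$ is bounded. The average system predicts $\nu=0$ in both cases.

**Proposition 5.** *Let Assumption 1 hold.*

1. *Near a hyperbolic level equilibrium, $\nu=0$ for all large $\omega$. Thus in case 3 of Proposition 4 the full state $(r_c,\alpha,\theta,\eta)$ converges exponentially to a $2\pi/\omega$-periodic solution, whose center stays within $O(1/\omega)$ of one point.*
2. *Let $a_1<a<a_2$. There is a real number $h_0$, independent of $h$, $V_c$ and $\omega$, such that at the oblique periodic solutions*

$$
\nu=\frac1\omega\left[V_c\,\frac{c_\theta P_0Q_1M}{bKL}\,(h-h_0)\sin2\hat\alpha+O(V_c^2)\right]+O(\omega^{-2}). \tag{11}
$$

*Here $\hat\alpha$ is evaluated at its limiting value $\pm\alpha_0$ modulo $\pi$. If $h\ne h_0$, $V_c$ is small and then $\omega$ is large, the vehicle in case 2 of Proposition 4 circles the vertical axis infinitely many times.*

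*Proof.* The symmetry $\mathcal S_1\mathcal S_2$ fixes the level equilibrium. By uniqueness it also fixes the nearby periodic solution. Along that solution $\xi(\tau+\pi)=\xi(\tau)$, so $\xi\cos\tau$ has mean zero. Then $\hat\theta$ is periodic, with oscillation $O(1/\omega)$. Integrating the exponentially small error in $\Omega$ proves statement 1.

Now let $z_0$ be an oblique equilibrium. It is smooth in $V_c$ and independent of $h$. Integrating (3), and using that $f$ has mean zero along a periodic solution, we get

$$
z=z_0+\omega^{-1}\big(\tilde z(\tau)+\bar z\big)+O(\omega^{-2}).
$$

Here $\tilde z$ is the zero-mean primitive of $f(z_0,\cdot)$, and $\langle f_z\rangle\bar z=-\langle f_z\tilde z\rangle$, with derivatives taken at $z_0$.

Let $f_2$ be the $y_2$-component of $f$. By $\mathcal S_1$, both $\langle\Omega\rangle$ and $\langle f_2\rangle$ vanish on $\{y_2=0\}$. Their gradients at $z_0$ therefore have only a $y_2$-component. These components are $-\gamma_\theta Q_1C+O(V_c)$ and $-\kappa L+O(V_c)$, and their ratio is

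$$
\mu=\frac{c_\theta Q_1C}{bL}+O(V_c).
$$

Eliminating $\bar z$ gives

$$
\omega\nu=\big\langle(\Omega-\mu f_2)_z\,\tilde z\big\rangle+O(1/\omega). \tag{12}
$$

In the mean on the right, $h$ occurs only in the last component of $\tilde z$. That component is $h\Xi$, where $\Xi$ is the zero-mean primitive of $\xi(z_0,\cdot)$. Also

$$
\partial_e(\Omega-\mu f_2)=\mu b\,u_2-c_\theta(1+\mu y_1)\cos\tau .
$$

At an equilibrium, $\langle\Xi\cos\tau\rangle=-\langle\xi\sin\tau\rangle=0$. Hence the coefficient of $h$ in (12) is $\mu b\langle u_2\Xi\rangle$.

By Proposition 2,

$$
\xi(z_0,\tau)=-\frac{V_cP_0}{bK}\,(u-m)\cdot w+O(V_c^2),
$$

and (4) gives

$$
(u-m)\cdot w=2\sum\nolimits_{\rm ev}(P_1Q_nC^2+Q_1P_nS^2)\cos n\tau+2SC\sum\nolimits_{\rm od}(Q_1P_n-P_1Q_n)\sin n\tau .
$$

Integrate this series, multiply by $u_2$ and take the mean. Since $T_nQ_n=0$ for even $n$, the result is $-2SM$. Therefore

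$$
\mu b\langle u_2\Xi\rangle=V_c\,\frac{c_\theta P_0Q_1M}{bKL}\sin2\hat\alpha+O(V_c^2).
$$

The leading coefficient is nonzero by Proposition 1.

The rest of the mean in (12) is independent of $h$, smooth in $V_c$, and zero at $V_c=0$. Its linear term defines $h_0$. The symmetries $\mathcal S_1\mathcal S_2$ and $\mathcal S_3$ relate the four oblique solutions and transform $\nu$ in the same way as $\sin2\hat\alpha$. Thus one value of $h_0$ serves for all four. ∎

**Remark 1.** The perturbation $(a\sin\tau,a\cos\tau)$ travels around a circle in a definite sense. The reflection $\mathcal S_1$ reverses this sense, so it is a symmetry only after averaging. This is why the average system misses the drift. By (11), vehicles with $|\hat\alpha|<\pi/2$ precess in opposite directions above and below the source.

## IV. Parameter Selection

In this section the field is quadratic and $V_c>0$ is arbitrary. With $\bar\xi=-q|y|^2-2qR\,m\cdot y-e$, the average system is exactly

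$$
\begin{aligned}
\dot y&=(V_c+b\bar\xi)m-\kappa\Sigma y+\gamma_\theta Q_1C\,(-y_2^2,\ y_1y_2,\ 0),\\
\dot{\hat\alpha}&=-\gamma_\alpha s\cdot y,\qquad \dot e=h\bar\xi .
\end{aligned} \tag{13}
$$

An equilibrium with $y_2\ne0$ represents a circular orbit. Put

$$
\varepsilon_\alpha=\frac{c_\alpha V_c}{2qRb^2},\qquad
\varepsilon_\theta=\frac{c_\theta V_c}{2qRb^2},\qquad
\Phi(\hat\alpha)=\frac{LK}{C^2}.
$$

The following is proved in Appendix B.

**Proposition 6.** *Let $0<a\le2.5$. Up to symmetry, (13) has exactly the following equilibria.*

1. *The level equilibrium $\hat\alpha=0$, $y=(V_cQ_0/(\kappa A_0),0,0)$. Its Jacobian is Hurwitz if and only if*
$$
a>a_2,\qquad \varepsilon_\alpha Q_0Q_1<A_0B_0,\qquad \varepsilon_\theta Q_0Q_1<A_0L_0 .
$$
*For $a<a_2$ it has a positive eigenvalue at all gains.*
2. *The vertical equilibrium $\hat\alpha=\pi/2$, $y=(0,0,V_cP_0/(\kappa B_1))$. Its Jacobian is Hurwitz if and only if $a<a_1$ and $\varepsilon_\alpha P_0P_1<A_1B_1$.*
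3. *If $a_1<a<a_2$, the oblique equilibrium $\hat\alpha=\alpha_0$, $y=V_cP_0w/(\kappa K)$. Its latitude is exactly $\beta$ at all gains.*
4. *If $\varepsilon_\theta Q_0Q_1>A_0L_0$, one orbit with $\hat\alpha=y_3=0$. Its Jacobian is Hurwitz if and only if $\varepsilon_\theta P_0P_1Q_1>K_0L_0$ and $c_\alpha L_0<c_\theta B_0$.*
5. *One orbit off the horizontal plane, if some $\hat\alpha\in(0,\pi/2)$ satisfies $g<0$ and $\Phi(\hat\alpha)=\varepsilon_\theta P_0P_1Q_1$. This requires $a<a_2$, and the orbit is always unstable.*

Let $a_*\approx1.7005$ be the first positive zero of $J_0(\sqrt2a)$. Then $Q_0\le0$ on $[a_*,2.5]$. Propositions 5 and 6 give the following rule.

**Corollary 1.** *In a quadratic field, the level equilibrium is exponentially stable at all positive gains and all $V_c>0$ if $a_*\le a\le2.5$. If $a_2<a<a_*$, it is exponentially stable exactly when*

$$
V_c<\frac{2qRb^2A_0}{Q_0Q_1}\min\left\{\frac{B_0}{c_\alpha},\frac{L_0}{c_\theta}\right\}.
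$$

*In these cases, for large $\omega$, a vehicle starting near the equilibrium stops up to a periodic oscillation of its center of size $O(1/\omega)$. At $a=a_*$ it stops within $O(1/\omega)$ of the source, for every fixed $V_c$.*

The amplitude $a_*$ lies in the gap between the two intervals recommended in [1].

**Remark 2.** Corollary 1 confirms the stability asserted in [1] for $a\in[1.75,2.5]$. For $1.25\le a<a_2$, Propositions 4 and 6 contradict [1, Corollary 2]. The discrepancy comes from one coefficient. The constant $\rho_1$ of [1] contains $J_0(2a)$ where the average system of that paper gives $2J_0(2a)$. The correct value is $\rho_1=-2A_0$. The same omission affects the stopping distance and the Jacobian entries $m_{22},m_{23},m_{44}$ given there.

## V. Numerical Example

The numbers below come from the formulas above, not from simulation. Take $a=1.5$, the value used in [1] to illustrate stopping in the horizontal plane. Then

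$$
\begin{gathered}
P_0=0.511828,\quad P_1=0.557937,\quad Q_0=0.154515,\quad Q_1=0.400213,\\
A_0=0.003515,\quad A_1=0.342584,\quad B_0=0.630026,\quad B_1=0.108006,\quad D=-0.434716 .
\end{gathered}
$$

Thus $g_0\approx-4.8\times10^{-4}$ and $g_1\approx2.1\times10^{-3}$. The oblique equilibrium has mean pitch $\alpha_0\approx25.5^\circ$ and latitude $\beta\approx18.9^\circ$.

The example in [1] uses $q=1$, $b=5$, $c_\alpha=100$ and $V_c=0.001$, and does not state $R$. For $R=0.1$, the pitch block (15) at the level equilibrium has the positive eigenvalue $0.0095$. The departure from the plane then has a time constant of about 100 time units, so a short simulation could miss it.

## VI. Conclusion

For spherical fields, small bias and fast probing, the amplitude $a\le2.5$ decides whether the vehicle of [1] hovers on the vertical axis, approaches a circle of latitude, or stops level with the source. In the middle regime it keeps precessing unless $h=h_0$. Among these regimes, level stopping requires $a>a_2\approx1.56$.

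We have not estimated how small $V_c$ or how large $\omega$ must be, nor decided whether $h_0$ is positive. For large bias our results cover only the equilibria in quadratic fields, and the stability range of the oblique equilibrium remains open.

## Appendix A: Proof of Proposition 1

Let $j_{n,k}$ be the positive zeros of $J_n$, and put $\varphi_n(x)=xJ_{n+1}(x)/J_n(x)$. We use the classical identities [15]

$$
\frac{xJ_n'}{J_n}=n-\varphi_n,\qquad
\varphi_n=\frac{x^2}{2n+2-\varphi_{n+1}}=\sum_k\frac{2x^2}{j_{n,k}^2-x^2}. \tag{14}
$$

On $(0,j_{n,1})$, the ratio $\varphi_n/x^2$ is positive and increasing. Also $\varphi_{n+1}<\varphi_n$ there, because the zeros increase with the order.

*Step 1: positivity.* At $x=j_{1,1}\approx3.8317$, the recurrence gives $\varphi_2=4$ and $\varphi_3=6-x^2/4<2.4$. Since $\sqrt2a<3.54$, all $J_n(a)$ and $J_n(\sqrt2a)$ with $n\ge1$ are positive. At both arguments, $J_{n+1}(x)/J_n(x)\le x/5.6$ for $n\ge3$. Hence $d_n=J_n(a)J_n(\sqrt2a)$ satisfies $d_{n+1}\le d_n/3$ for $n\ge3$.

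Remove the first harmonics by setting

$$
\tilde A=A_1-2Q_1^2,\qquad \tilde B=B_0-2P_1^2,\qquad \tilde D=D+2P_1Q_1=2\sum_{n\ge3}\epsilon_nd_n,
$$

where $\epsilon_n=(-1)^n\cos(n\pi/4)$. In particular $\epsilon_3=1/\sqrt2$ and $\epsilon_4=-1$. The geometric bound gives $0.4d_3\le\tilde D\le2.5d_3$. The first harmonics cancel in $H_1$ and $K_0$, leaving

$$
H_1=P_1\tilde A+Q_1\tilde D>0,\qquad K_0=Q_1\tilde B+P_1\tilde D>0 .
$$

The other constants in the first assertion are positive by their definitions.

*Step 2: monotonicity on $(0,a_*)$.* At $x=j_{0,1}\approx2.4048$, the recurrence gives $\varphi_1=2$, $\varphi_2\approx1.108$ and $\varphi_3\approx0.782$. Thus, for $a<a_*$ and $n\ge3$,

$$
\varphi_n(\sqrt2a)<0.8,\qquad \varphi_n(a)<0.4,\qquad d_{n+1}<d_n/10 .
$$

Moreover $J_{n+1}/J_n<1/2$ at both arguments for $n\ge2$.

Let a prime denote $d/da$. By (14), $ad_n'=(2n-\sigma_n)d_n$ with $0<\sigma_n<1.2$ for $n\ge3$. Since $\sum_{j\ge1}(2j+2)10^{-j}<0.47$,

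$$
a\tilde D'-4\tilde D\ge2d_3\big(0.8/\sqrt2-0.47\big)>0,\qquad
6\tilde D-a\tilde D'\ge2d_4(0.8-0.47)>0 .
$$

In the second bound we dropped the positive term $n=3$. So $\tilde D/a^4$ increases and $\tilde D/a^6$ decreases.

By (14) and $Q_2=0$, both $A_0/a^6$ and $\tilde A/a^4$ increase term by term.

For $l=2,3$, the derivative of $a^{-2l}\sum_{j\ge0}P_{l+2j}^2$ has the sign of $\sum_{j\ge0}(2j-\varphi_{l+2j}(a))P_{l+2j}^2$. This sum is negative, because

$$
\varphi_lP_l^2=(2l+2-\varphi_{l+1})P_{l+1}^2>5P_{l+1}^2,\qquad
\sum_{j\ge1}2jP_{l+2j}^2\le P_{l+1}^2\sum_{j\ge1}2j\,4^{1-2j}<P_{l+1}^2 .
$$

Hence $B_1/a^4$ and $\tilde B/a^6$ decrease.

Finally, $Q_0/P_0$ and $Q_1/P_1$ decrease, since $\varphi_n(a)<\varphi_n(\sqrt2a)$. It follows that

$$
\frac{H_0}{K_0}=\frac{A_0}{(Q_1/P_1)\tilde B+\tilde D},\qquad
\frac{H_1}{K_1}=\frac{(P_1/Q_1)\tilde A+\tilde D}{B_1}
$$

both increase. Therefore $g_i/(P_0K_i)=H_i/K_i-Q_0/P_0$ is strictly increasing on $(0,a_*)$.

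*Step 3: the two zeros.* The power series of $J_n$ give the following values, with errors below $10^{-3}$.

| $a$ | 1.44 | 1.45 | 1.50 | 1.55 | 1.57 |
|---|---|---|---|---|---|
| $Q_0/P_0$ | 0.372 | 0.361 | 0.302 | 0.237 | 0.210 |
| $H_1/K_1$ | 0.363 | 0.369 | 0.397 | 0.427 | 0.440 |
| $H_0/K_0$ | 0.187 | 0.190 | 0.204 | 0.220 | 0.226 |
| $K_0/K_1$ | 0.201 | 0.205 | 0.222 | 0.241 | 0.248 |

Together with Step 2, this locates $a_1,a_2$ and gives the signs of the $g_i$ on $(0,a_*)$.

*Step 4: larger amplitudes.* On $[a_*,2.4]$ we have $Q_0\le0<P_0$, so $g_i>0$. On $[2.4,2.5]$, the Bessel functions below are monotone, and their endpoint values give

$$
\begin{gathered}
|P_0|\le0.05,\quad Q_0\le-0.36,\quad P_1\le0.53,\quad Q_1\ge0.08,\quad P_2\ge0.43,\\
0.07\le d_3\le0.09,\quad J_3(\sqrt2a)\le0.4,\quad J_4(\sqrt2a)\le0.22 .
\end{gathered}
$$

The bounds of Step 1 now yield $\tilde A<0.2$, $A_0<0.1$, $B_1>0.36$ and $0.028\le\tilde D\le0.225$. Hence $H_i/K_i<5$, and $g_i/K_i>0.36-0.25>0$.

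*Step 5: the remaining claims.* Let $a\le a_2$. Then $P_0,Q_0>0$ because $a_2<a_*$. In

$$
\frac{K_0}{K_1}=\frac{\tilde B}{B_1}+\frac{P_1}{Q_1}\frac{\tilde D}{B_1},
$$

the first term is below $1/4$, since $P_{n+1}<P_n/2$ for $n\ge2$. The second increases with $a$ and is below $1/4$ at $a=1.57$ by the table. Thus $K_0<K_1$.

The term $n=1$ in $M_0$ vanishes. Consider the series $\sum T_nP_n/n$ and $-\sum T_nQ_n/n$ over odd $n\ge3$, and the series $\sum_{\rm ev}T_nP_n/n$. Each starts with a positive term. By $J_{n+1}/J_n<1/2$, the $j$th later term is at most $16^{-j}$ times the first in absolute value. All three sums are therefore positive, and so are $M_0$ and $M_1$. ∎

## Appendix B: Proof of Proposition 6

At an equilibrium of (13), $\bar\xi=0$, which determines $e$. Also $s\cdot y=0$, so $(y_1,y_3)=\ell(P_1C,Q_1S)$ for some real $\ell$. By (6), the remaining equations are

$$
\begin{aligned}
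C\,(V_cQ_0-\kappa\ell H-\gamma_\theta Q_1y_2^2)&=0,\\
y_2\,(\gamma_\theta P_1Q_1\ell C^2-\kappa L)&=0,\\
S\,(V_cP_0-\kappa\ell K)&=0 .
\end{aligned}
$$

If $y_2=0$, they force $SCg=0$, which gives cases 1–3.

If $y_2\ne0$, then $C\ne0$ and $\ell=\kappa L/(\gamma_\theta P_1Q_1C^2)$. For $S=0$ we obtain case 4, with

$$
y_1=\frac{\kappa L_0}{\gamma_\theta Q_1},\qquad Y:=\gamma_\theta Q_1y_2^2=V_cQ_0-\kappa A_0y_1>0 .
$$

For $S\ne0$ we obtain $\Phi=\varepsilon_\theta P_0P_1Q_1$ and $\gamma_\theta Q_1y_2^2=-V_cg/K$, which is case 5. Here $g<0$ forces $a<a_2$, and hence $K_0<K_1$. Then $\Phi=(L_0+L_1\tan^2\hat\alpha)K$ has positive derivative on $(0,\pi/2)$, so the solution is unique.

*Cases 1 and 4.* The variables $(y_3,\hat\alpha)$ decouple in the linearization, with matrix

$$
\begin{bmatrix}-\kappa B_0&V_cP_0-\kappa Dy_1\\-\gamma_\alpha P_1&\gamma_\alpha Q_1y_1\end{bmatrix}. \tag{15}
$$

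Its determinant is $\gamma_\alpha(V_cP_0P_1-\kappa K_0y_1)$.

In case 1 this determinant equals $\gamma_\alpha V_cg_0/A_0$, which is negative for $a<a_2$. The variable $y_2$ has the eigenvalue $\gamma_\theta Q_1y_1-\kappa L_0$. The pair $(y_1,\bar\xi)$ has the characteristic polynomial

$$
(\lambda+\kappa A_0)(\lambda+h)+2qbQ_0(y_1+RQ_0)\lambda, \tag{16}
$$

which is Hurwitz since $Q_0y_1\ge0$. The stated conditions follow.

In case 4, the variables $(y_1,y_2,\bar\xi)$ have the characteristic polynomial

$$
(\lambda^2+\kappa A_0\lambda+2\gamma_\theta Q_1Y)(\lambda+h)+2qbQ_0\lambda\,[(y_1+RQ_0)\lambda+Y].
$$

The first product is Hurwitz. Since $Q_0,y_1,Y>0$, the second term increases only the two middle coefficients, which preserves the Routh–Hurwitz inequalities. Stability is thus decided by the trace and determinant of (15), and these give the stated conditions.

*Case 2.* The variable $y_2$ has the eigenvalue $-\kappa L_1$. The pair $(y_3,\bar\xi)$ has the Hurwitz polynomial (16) with $(A_0,Q_0,y_1)$ replaced by $(B_1,P_0,y_3)$. In the variables $(y_1,C)$, the remaining block is

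$$
\begin{bmatrix}-\kappa A_1&V_cQ_0-\kappa Dy_3\\-\gamma_\alpha Q_1&\gamma_\alpha P_1y_3\end{bmatrix}.
$$

Its determinant is $-\gamma_\alpha V_cg_1/B_1$. Its trace is negative exactly when $\varepsilon_\alpha P_0P_1<A_1B_1$.

*Case 5.* We compute the determinant of the Jacobian. Subtracting multiples of the last row removes the terms in $\bar\xi$ and leaves a factor $-h$. In the remaining matrix, the $y_2$-column has the single nonzero entry $-2\gamma_\theta Q_1Cy_2$. Expand along this column, and eliminate $(y_1,y_3)$ using $\dot y_2=\dot{\hat\alpha}=0$. The equation for $y_3$ becomes

$$
\dot y_3=S\left(V_cP_0-\frac{\kappa^2\Phi}{\gamma_\theta P_1Q_1}\right),
$$

and the full determinant is

$$
2h\gamma_\alpha\gamma_\theta\kappa^2Q_1\,SC^3y_2^2\,\frac{d\Phi}{d\hat\alpha}>0 .
$$

A real matrix of order five with positive determinant has a positive eigenvalue. ∎
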